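# Spurious Solutions of the Local Method of Moments – A Sharp Threshold in the Number of Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

The local method of moments estimates a spot covariance matrix from noisy prices. Its weights depend on a pilot estimate, and negative eigenvalues of the result are set to zero. We ask whether only one pilot is returned unchanged. We work in the Gaussian block model behind the method, with a constant, well-conditioned covariance matrix and a known noise level. There are $d$ assets, $K$ blocks and $N$ informative frequencies per block, with $N$ large. Self-reproducing pilots are exactly the constrained stationary points of the spectral likelihood. With high probability, (i) the maximum likelihood estimator is positive definite and accurate for $d\le cKN$, (ii) it is the only solution for $d\le cKN^{2/3}$, and (iii) for $CKN^{2/3}\le d\le cKN$ the likelihood has singular local maxima of every rank from order $(K^3N^2d)^{1/4}$ to $d-1$. Each of these declares a risky portfolio riskless. When the signal-to-noise spectrum converges without lower outliers, we find the exact dimension at which the second local maximum appears. For one block of $n$ observations on uncorrelated assets with variance $\sigma^2$ and noise variance $\eta$, it is given by $d^3=3n\sigma^2/(128\eta)$.

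## 1 Introduction

Efficient covariance estimation under microstructure noise uses weights that depend on the unknown covariance matrix. The local method of moments (LMM) of Bibinger et al. (2014) obtains them from a pilot estimator. Bibinger et al. (2017) develop this into a spot covariance estimator, apply it to 30 stocks, and repair indefinite estimates by truncating eigenvalues. A natural way to remove the dependence on the pilot is to feed the estimate back until it no longer changes. In this paper, we ask whether this defines a unique estimator when the number of assets is large.

The question connects two strands of literature. The first concerns likelihood methods for noisy prices, such as Aït-Sahalia et al. (2010), Corsi et al. (2015) and Shephard and Xiu (2017). Their likelihood theory concerns a fixed number of assets. Without truncation, the iterated LMM is the scoring algorithm of Anderson (1973) for a linear covariance structure.

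The second strand studies the shape of Gaussian likelihoods. In scalar moving average and local level models, maxima on the boundary are a known finite-sample effect (Cryer and Ledolter, 1981; Shephard and Harvey, 1990). Gross et al. (2012) and Améndola and Riffo (2026) study critical points of variance component and time series likelihoods algebraically. Closest to our question are Zwiernik et al. (2017). For i.i.d. samples from a linear covariance model, they show that the likelihood is concave on a large region containing the truth once the sample size exceeds a multiple of the dimension. In growing dimension, Fan and Johnstone (2019) describe the spectra of linear variance component estimators. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyse cointegration tests, whose tendency to find spurious stationary combinations is related to the mechanism below. We know of no earlier result on the dimension at which the likelihood of noisy prices ceases to be unimodal.

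Our contribution is threefold. All results hold in the Gaussian block model, with a known noise level and a signal-to-noise matrix of bounded condition number.

First, the effective sample size is $KN$. Up to a dimension of this order, the iteration converges to the maximum likelihood estimator from every pilot whose eigenvalues have the right order of magnitude.

Second, uniqueness fails much earlier, at dimension $KN^{2/3}$. Far beyond this point, and up to order $KN$, there are local maxima of almost every rank. For a single block the two orders are $n^{1/3}$ and $n^{1/2}$. Hence an effective sample size much larger than the dimension does not ensure unimodality.

Third, the appearance of a second local maximum is a sharp transition. We compute its location as an explicit functional of the limiting spectrum, assuming that the spectrum has no outliers below its support.

Section 2 describes the mechanism. Section 3 introduces the model and states the results, and Section 4 concludes. All proofs are in the Appendix.

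## 2 Singular Estimates in Large Cross-Sections

Indefinite LMM estimates are common. With 15 assets and their preferred inputs, Bibinger et al. (2017, Table 1) obtain exclusively positive semi-definite estimates in about 78% of their replications. After truncation, an indefinite estimate assigns zero variance to some portfolio. One would hope that the next iteration corrects this.

The following heuristic, which is not used in the proofs, indicates why it may not. If the pilot gives a portfolio zero variance, the LMM weights for that portfolio decay like $j^{-4}$ in the frequency $j$. The verdict then rests on the lowest frequencies. For a fixed portfolio these show a variance of order $N^2$ in units of the noise, and the error is corrected.

The portfolio, however, is selected by the data. With $d$ assets it can be almost orthogonal to all statistics with frequency below $d/K$. The remaining evidence has order
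$$N^2\sum_{j>d/K}j^{-4}\asymp N^2(K/d)^3,$$
while the noise correction has order one. The two balance at $d\asymp KN^{2/3}$.

## 3 Self-Consistent Estimation of Spot Covariances

### 3.1 Theoretical Setup and Assumptions

Consider a smoothing window of $K$ blocks of length $h$. In the idealized model underlying the LMM, the spectral statistics $S_{jk}\in\mathbb R^d$ of frequency $j$ and block $k$ are independent and centered Gaussian with covariance $\Sigma+\pi^2j^2h^{-2}\mathbf H$. Here $\Sigma$ is the spot covariance matrix and $\mathbf H$ is the noise level. For $n$ equidistant observations per unit of time with noise variance $\eta$, we have $\mathbf H=(\eta/n)I$. We treat $\mathbf H$ as known and standardize:
$$Z_{jk}=\frac h\pi\,\mathbf H^{-1/2}S_{jk},\qquad \Theta_0=\frac{h^2}{\pi^2}\,\mathbf H^{-1/2}\Sigma\,\mathbf H^{-1/2}.$$

**Assumption 1.** The vectors $Z_{jk}$, $1\le j\le J$, $1\le k\le K$, are independent with law $\mathbf N(0,\Theta_0+j^2I)$.

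**Assumption 2.** For some $\kappa\ge1$ and $N$, we have $\kappa^{-1}N^2I\preceq\Theta_0\preceq\kappa N^2I$ and $N\le J<\infty$.

The signal dominates the noise up to frequencies of order $N\asymp h\sqrt n$. Throughout, $\|\cdot\|$ is the spectral norm, positive constants $c,C,c_0,\dots$ depend only on $\kappa$, and $N$ exceeds such a constant.

### 3.2 Iterating the Local Method of Moments

For a pilot $\Theta\succeq0$, put
$$Q_j=\frac1K\sum_{k}Z_{jk}Z_{jk}^\top,\qquad R_j=(\Theta+j^2I)^{-1},\qquad \mathcal I_\Theta[X]=\sum_jR_jXR_j .$$
The LMM estimator of Bibinger et al. (2017, Section 3.2), with one pilot for the whole window, is
$$\Psi(\Theta)=\mathcal I_\Theta^{-1}\Big[\sum_jR_j(Q_j-j^2I)R_j\Big].$$
Let $[\,\cdot\,]_+$ set negative eigenvalues to zero. We truncate in the standardized coordinates, which agrees with truncation in the original ones when all noise levels are equal. We call $\Theta\succeq0$ a *solution* if $\Theta=[\Psi(\Theta)]_+$.

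Up to an additive constant, the log-likelihood is $-K\ell/2$, where
$$\ell(\Theta)=\sum_j\big\{\log\det(\Theta+j^2I)+\operatorname{tr}R_jQ_j\big\}.$$
The gradient of $\ell$ is
$$G(\Theta)=\sum_j(R_j-R_jQ_jR_j)=\mathcal I_\Theta[\Theta-\Psi(\Theta)].$$
A *mode* is a local minimizer of $\ell$ on the cone of positive semi-definite matrices.

**Proposition 1.** *A matrix $\Theta\succeq0$ is a solution if and only if $G(\Theta)\succeq0$ and $G(\Theta)\Theta=0$. In particular, every mode is a solution.*

Thus truncation is exactly compatible with the constrained likelihood, although it ignores the Fisher information metric.

### 3.3 Asymptotic Properties

Let $\mathcal R=\{\Theta:(2\kappa)^{-1}N^2I\preceq\Theta\preceq2\kappa N^2I\}$. We first describe the correct solution.

**Theorem 1.** *Grant Assumptions 1 and 2, and let $\max(d/K,\log N)\le D\le c_0N$. With probability at least $1-Ce^{-KD}$:*

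*(i) $\|\Psi(\Theta)-\Theta_0\|\le CN^2\sqrt{D/N}$ for all $\Theta\in\mathcal R$. Moreover, $\Psi$ maps $\mathcal R$ into itself with Lipschitz constant at most $C\sqrt{D/N}\le1/2$.*

*(ii) The fixed point $\hat\Theta$ of $\Psi$ in $\mathcal R$ is the unique global minimizer of $\ell$. Every other solution satisfies $\ell(\Theta)\ge\ell(\hat\Theta)+cN^2/D$.*

Part (i) is uniform in the pilot, which may therefore be computed from the same data. The next result says when other solutions exist.

**Theorem 2.** *Grant Assumptions 1 and 2.*

*(i) If $d\le c_1KN^{2/3}$, then $\hat\Theta$ is the only solution with probability at least $1-C\exp(-c_1KN^{2/3})$.*

*(ii) Let $c_1KN^{2/3}\le d\le c_0KN$ and $r_*=(K^3N^2d)^{1/4}$. With probability at least $1-Ce^{-cd}$, there is a mode of rank $r$ for every integer $r$ with $Cr_*\le r<d$, and no solution has rank below $cr_*$.*

Since $r_*/d=(KN^{2/3}/d)^{3/4}$, there are at least $(1-o(1))d$ modes when $KN^{2/3}\ll d\ll KN$. In the same range the global one is consistent in relative spectral norm. Each singular mode assigns zero variance to a portfolio whose standardized true variance is at least $N^2/\kappa$.

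To locate the transition, let $N\to\infty$, with $K$ and $J$ depending on $N$ arbitrarily and $\kappa$ fixed.

**Assumption 3.** The empirical spectral distribution of $\Gamma=\Theta_0/N^2$ converges weakly to a law $\nu$, and $\lambda_{\min}(\Gamma)\to y_-:=\min\operatorname{supp}\nu$.

The function
$$\psi(w)=\frac1w+\int\frac{\nu(dy)}{y-w},\qquad 0<w\le y_-,$$
is strictly convex, and possibly infinite at $y_-$. Let $w_*$ be its minimizer, and set
$$\tau_*=\frac{3\pi^2}{8\,w_*^2\,\psi(w_*)^3}.$$

**Theorem 3.** *Grant Assumptions 1–3, and let $d^3/(K^3N^2)\to\tau\in(0,\infty)$. With probability tending to one, $\hat\Theta$ is the only mode if $\tau<\tau_*$, and there is also a mode of rank $d-1$ if $\tau>\tau_*$.*

If $\nu$ is the point mass at one, then $w_*=1/2$, $\psi(w_*)=4$ and $\tau_*=3\pi^2/128$. This gives the following special case.

**Corollary 1.** *Let $\mathbf H=(\eta/n)I$. Let $\Sigma/\sigma^2$ be the identity plus a positive semi-definite matrix of bounded norm and rank $o(d)$. With $N^2=nh^2\sigma^2/(\pi^2\eta)$, the transition of Theorem 3 occurs at*
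$$d_*=K\Big(\frac{3}{128}\,\frac{nh^2\sigma^2}{\eta}\Big)^{1/3}.$$

### 3.4 Choice of Inputs

*Block length.* For a window of given length $b=Kh$, the effective sample size $KN\asymp b\sqrt n$ does not depend on $h$. The threshold $KN^{2/3}\asymp b(n/h)^{1/3}$ does, so short blocks protect against spurious modes. For the choice $h\asymp n^{-1/2}\log n$ of Bibinger et al. (2017), the two orders differ only by a factor $(\log n)^{1/3}$. For a single block of unit length they differ by $n^{1/6}$.

*Spectral cut-off.* None of the thresholds depends on $J$ once $J\ge N$.

*Pilot.* The usual pilot averages $Q_j-j^2I$ over $j\le J^p$. After truncation its rank is at most $KJ^p$, so it is singular whenever $d>KJ^p$. With $J^p=\lfloor N\rfloor$ it lies in $\mathcal R$ on the event of Theorem 1, by (2) below. The iteration then converges geometrically to $\hat\Theta$, however many other modes exist.

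## 4 Conclusions

In the Gaussian block model, the equations of the truncated LMM determine the estimator uniquely up to dimension of order $KN^{2/3}$. Between this order and $KN$, estimation remains accurate, but the pilot is needed to select the right solution.

Several cases are not covered. We have assumed a constant covariance matrix and a known noise level. The bounded condition number excludes factors whose strength grows with $d$. Theorem 3 concerns modes, and for solutions that are not modes we have determined the threshold only up to a constant. Finally, we have not shown that the undamped iteration is attracted to the singular modes, and we report no simulations.

## Appendix: Proofs

### A.1 Preliminaries

**Proof of Proposition 1.** Put $X=\Theta-\Psi(\Theta)$. Then $\Theta=[\Theta-X]_+$ holds exactly when $X\succeq0$ and $X\Theta=0$. In an eigenbasis of $\Theta$, the map $\mathcal I_\Theta$ multiplies each entry by a positive number, and this number is constant on the block $\ker\Theta\times\ker\Theta$. Hence the two conditions hold for $X$ if and only if they hold for $G=\mathcal I_\Theta[X]$. For $G$ they are the first-order conditions on the cone. ∎

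Let $D$ be as in Theorem 1 and put $\delta=\sqrt{D/N}$, which is small if $c_0$ is. Write $E_j=Q_j-\Theta_0-j^2I$. For a continuously differentiable family of linear maps $f(\mu)$ vanishing at infinity, summation by parts gives
$$\sum_jf(j^2)[X_j]=-\int_0^\infty f'(\mu)\Big[\sum_{j^2\le\mu}X_j\Big]d\mu. \tag{1}$$
All sums are restricted to $j\le J$.

**Lemma 1.** *With probability at least $1-Ce^{-KD}$, for all $j\le J$,*
$$\Big\|\sum_{i\le j}E_i\Big\|\le C\delta(N^3+j^3),\tag{2}$$
$$\Big\|\sum_{i\le j}Q_i\Big\|\le C\{N^2(j+D)+j^3\},\tag{3}$$
$$\sum_{i\le j}Q_i\succeq cN^2jI\quad\text{if }C_1D\le j\le N.\tag{4}$$
*If $D=d/K$, then with probability at least $1-Ce^{-cd}$ the matrix $\mathbf Z$ with columns $Z_{jk}$, $j\le D/4$, $k\le K$, satisfies*
$$\|\mathbf Zy\|^2\ge cdN^2\|y\|^2\quad\text{for all }y.\tag{5}$$

*Proof.* For a unit vector $v$, the variable $Kv^\top\sum_{i\le j}E_iv$ is a sum of $Kj$ independent centered $\chi^2_1$ variables with scales at most $\kappa N^2+j^2$. Apply Bernstein's inequality on a $1/4$-net of size $9^d$. For $x\ge d/K$ this gives
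$$\Big\|\sum_{i\le j}E_i\Big\|\le C(N^2+j^2)(\sqrt{jx}+x)$$
outside probability $2e^{-3Kx}$. Take $x=D\max(1,j/N)$. The exceptional probabilities sum to at most $CNe^{-3KD}\le Ce^{-KD}$. The resulting bound is $CN^2(\sqrt{jD}+D)$ for $j\le N$ and $C\delta j^3$ for $j>N$. This implies (2)–(4).

For (5), write $\mathbf Z=\Theta_0^{1/2}\mathbf X+\mathbf X'\operatorname{diag}(j)$ with standard Gaussian matrices having at most $d/4$ columns. Outside probability $Ce^{-cd}$, we have $s_{\min}(\mathbf X)\ge\sqrt d/4$ and $\|\mathbf X'\|\le2\sqrt d$ (Davidson and Szarek, 2001). Since $j\le c_0N$, the claim follows. ∎

From now on we work on these events.

### A.2 The Eigenvalues of a Solution

**Lemma 2.** *Let $v$ be a unit eigenvector of $\Theta\succeq0$ with eigenvalue $\lambda$. Suppose $v^\top G(\Theta)v\ge0$, with equality if $\lambda>0$. Then either $N^2/(2\kappa)\le\lambda\le2\kappa N^2$, or*
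$$1+\sqrt\lambda\le CD^3/N^2.\tag{6}$$
*In the second case, replacing this eigenvalue by $N^2$ lowers $\ell$ by at least $cN^2/D$.*

We call eigenvalues of the first kind *regular* and those of the second kind *small*.

*Proof.* Put $q_j=v^\top Q_jv$. First let $\lambda\le c_2N^2$, with $c_2$ small, and put $j_0=\lceil\max(C_1D,\sqrt\lambda)\rceil\le N/2$. By the hypothesis and (4),
$$\frac{C}{1+\sqrt\lambda}\ge\sum_j\frac1{\lambda+j^2}\ge\sum_j\frac{q_j}{(\lambda+j^2)^2}\ge\frac{cN^2}{j_0^3}.$$
If $\sqrt\lambda\ge C_1D$, this gives $N^2\le C\lambda$, which is impossible for small $c_2$. Hence $j_0\le CD$, and (6) follows. The replacement lowers $\ell$ by
$$\sum_j\Big\{\frac{q_j}{\lambda+j^2}-\frac{q_j}{N^2+j^2}-\log\frac{N^2+j^2}{\lambda+j^2}\Big\}\ge\frac{c}{j_0^2}\sum_{j\le j_0}q_j-\pi N\ge\frac{c'N^2}{D}.$$

Now let $\lambda>c_2N^2$. Put $M=\min(J,\sqrt\lambda)\ge cN$ and $s=\sum_j(\lambda+j^2)^{-2}\ge cM/\lambda^2$. The equation $v^\top Gv=0$ reads
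$$(\lambda-v^\top\Theta_0v)\,s=\sum_j\frac{v^\top E_jv}{(\lambda+j^2)^2}.$$
By (1) and (2), the right side is bounded in absolute value by
$$C\delta\int_0^\infty\frac{N^3+\min(J,\sqrt\mu)^3}{(\lambda+\mu)^3}\,d\mu\le\frac{C\delta M^3}{\lambda^2}\le C\delta\lambda s.$$
So $|\lambda-v^\top\Theta_0v|\le C\delta\lambda$, and $\lambda$ is regular. ∎

### A.3 Proof of Theorem 1

We have $\Psi(\Theta)-\Theta_0=\mathcal I_\Theta^{-1}[\mathcal N_\Theta]$ with $\mathcal N_\Theta=\sum_jR_jE_jR_j$. Write $R=(\Theta+\mu I)^{-1}$ and $F=\sum_{j^2\le\mu}E_j$. By (1),
$$\mathcal N_\Theta=\int_0^\infty(R^2FR+RFR^2)\,d\mu.$$
For $\Theta,\Theta'\in\mathcal R$, inequality (2) and the resolvent identity give
$$\|\mathcal N_\Theta\|\le C\delta N^{-1},\qquad\|\mathcal N_\Theta-\mathcal N_{\Theta'}\|\le C\delta N^{-3}\|\Theta-\Theta'\|.$$

In an eigenbasis of $\Theta$, the map $\mathcal I_\Theta^{-1}$ multiplies entry $(a,b)$ by $N^3p(\lambda_a/N^2,\lambda_b/N^2)$, where
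$$\frac1{p(x,y)}=\frac1N\sum_j\frac1{(x+j^2/N^2)(y+j^2/N^2)}.$$
Since $J\ge N$, each derivative of $p$ is bounded on $[1/(4\kappa),4\kappa]^2$ uniformly in $N$ and $J$. Multiply $p$ by a smooth cut-off and apply Fourier inversion, as is usual for double operator integrals. For $\Theta\in\mathcal R$ this yields
$$\mathcal I_\Theta^{-1}[X]=N^3\iint\hat p(s,t)\,e^{is\Theta/N^2}Xe^{it\Theta/N^2}\,ds\,dt,\qquad\iint(1+|s|+|t|)\,|\hat p|\le C.$$
Hence $\|\mathcal I_\Theta^{-1}[X]\|\le CN^3\|X\|$ and $\|(\mathcal I_\Theta^{-1}-\mathcal I_{\Theta'}^{-1})[X]\|\le CN\|\Theta-\Theta'\|\|X\|$. Combining the four bounds proves (i).

A solution whose eigenvalues are all regular is a fixed point of $\Psi$ in $\mathcal R$, so it equals $\hat\Theta$. By Lemma 2, any other solution has a small eigenvalue and exceeds $\min\ell$ by at least $cN^2/D$. The minimum is attained because $\ell$ is coercive on the cone, and a minimizer is a solution. This proves (ii). ∎

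### A.4 The Position of the Kernel

Define
$$a_j=\frac1{j^2}-\frac1{N^2+j^2},\qquad A=\sum_ja_jQ_j,\qquad B=\sum_jj^{-4}Q_j\preceq2A.$$
If $\Theta v=0$ and $\|v\|=1$, then
$$v^\top G(\Theta)v=\sum_jj^{-2}-v^\top Bv.\tag{7}$$
The next lemma shows that the kernel is nearly a bottom eigenspace of $A$.

**Lemma 3.** *Let $\mathbb R^d=U\oplus V$ be an orthogonal decomposition into invariant subspaces of $\Theta\succeq0$. Suppose the eigenvalues on $U$ are regular, and put $\Lambda=\|\Theta|_V\|$. If $\Lambda>0$, assume also $G(\Theta)\succeq0$. Suppose that $O=I$ locally minimizes $\ell(O\Theta O^\top)$ over orthogonal matrices $O$. Then, for unit vectors $u\in U$ and $v\in V$,*
$$|u^\top Av|\le CN+C\Lambda(u^\top Au)^{1/2}.\tag{8}$$
*If $v$ is an eigenvector of $\Theta$, then also*
$$v^\top Av\le u^\top Au+CN+C\Lambda(1+\Lambda).\tag{9}$$

*Proof.* Let $P$ be the projection onto $U$, and set
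$$T_j=P\{R_j-(N^2+j^2)^{-1}I\},\qquad W_j=j^{-2}R_j\Theta(I-P),\qquad\tilde Q_j=Q_j-j^2I.$$
Then $R_j=j^{-2}I-a_jP+T_j-W_j$. Up to a term that does not depend on $O$,
$$\ell(O\Theta O^\top)=-\operatorname{tr}(OPO^\top A)+\sum_j\operatorname{tr}(OT_jO^\top\tilde Q_j)-\sum_j\operatorname{tr}(OW_jO^\top Q_j).\tag{10}$$
As a function of $\mu=j^2$, the matrix $T_j$ has a derivative of norm at most $CN^2(N^2+\mu)^{-3}$. By (2), the partial sums of $\tilde Q_j$ have norm at most $C(N^3+j^3)$. So (1) gives
$$\Big\|\sum_jT_jX\tilde Q_j\Big\|\le CN\|X\|\quad\text{for every matrix }X.$$

Take $O=\exp(\epsilon\Omega)$ with $\Omega=vu^\top-uv^\top$. At $\epsilon=0$, the first two derivatives of the middle term of (10) are fixed linear combinations of traces $\operatorname{tr}(\Omega^a\sum_jT_j\Omega^b\tilde Q_j)$ with $a\ge1$. Since $\Omega$ has rank two, both derivatives are $O(N)$.

The first-order condition therefore reads
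$$u^\top Av=\sum_jj^{-2}u^\top Q_jR_j\Theta v+O(N).$$
The sum vanishes if $\Lambda=0$. Otherwise $G\succeq0$ gives
$$\sum_jR_jQ_jR_j\preceq\sum_jR_j\preceq\frac{\pi^2}6I.\tag{11}$$
By Cauchy–Schwarz, the sum is then at most $C\Lambda(u^\top Bu)^{1/2}$ in absolute value. This proves (8).

If $\Theta v=\lambda v$, the second-order condition reads
$$0\le u^\top Au-v^\top Av+O(N)+\sum_j\frac{\lambda\,(v^\top Q_jv-u^\top Q_ju)}{j^2(\lambda+j^2)}.$$
Drop the terms $u^\top Q_ju\ge0$ and use $\lambda+j^2\le(1+\lambda)j^2$. By (11), the remaining sum is at most $C\Lambda(1+\Lambda)$. ∎

We construct modes by minimizing under a rank constraint and then checking the sign of the gradient on the kernel. This certificate is familiar from Burer and Monteiro (2003).

**Lemma 4.** *For $1\le r<d$, let $\Theta$ minimize $\ell$ over positive semi-definite matrices of rank at most $r$. Then $\Theta$ has exactly $r$ nonzero eigenvalues, all regular. If $v^\top G(\Theta)v>0$ for all unit vectors $v\in\ker\Theta$, then $\Theta$ is a mode.*

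*Proof.* Lemma 2 applies to every nonzero eigenvalue, and also to the kernel if the rank is below $r$. In either case, a small eigenvalue could be replaced by $N^2$ within the constraint, which contradicts minimality.

Any $\Theta'\succeq0$ near $\Theta$ splits spectrally as $\Theta''+S$. Here $\Theta''$ has rank $r$ and is near $\Theta$, while $S\succeq0$ is small and has range near $\ker\Theta$. By continuity of $G$,
$$\ell(\Theta')-\ell(\Theta'')=\int_0^1\operatorname{tr}\{G(\Theta''+tS)S\}\,dt\ge0.$$
Finally, $\ell(\Theta'')\ge\ell(\Theta)$ by the choice of $\Theta$. ∎

### A.5 Proof of Theorem 2

(i) Take $D=c_1N^{2/3}$, with $c_1$ so small that (6) is impossible. Then every solution lies in $\mathcal R$ and equals $\hat\Theta$.

(ii) Take $D=d/K$. Let $Cr_*\le r<d$, and put $\rho=r/K$ and $j_1=\lfloor\rho/4\rfloor\asymp\rho$. Split $A=A_1+A_2$ and $B=B_1+B_2$ into the frequencies $j\le j_1$ and $j>j_1$. By (1), (3) and $\rho\le D\le N$,
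$$\|A_2\|\le\frac{CN^2D}{\rho^2},\qquad\|B_2\|\le\frac{CN^2D}{\rho^4}+\frac C\rho.$$
Since $A_1$ has rank below $r$, the $r$-th largest eigenvalue of $A$ is at most $\|A_2\|$.

Let $\Theta$ be the minimizer from Lemma 4, with range $U$ and kernel $V$. As $\dim U=r$, some unit vector $u\in U$ has $u^\top Au\le\|A_2\|$. Apply Lemma 3 with $\Lambda=0$. Inequality (9) bounds the compression of $A$ to $V$, and (8) bounds the off-diagonal block. So every unit vector $v\in V$ satisfies $\|Av\|\le\|A_2\|+CN$, and therefore
$$\|A_1v\|\le CN^2D/\rho^2.$$

On the other hand, $A_1v=K^{-1}\mathbf Zy$, where $y_{jk}=a_jZ_{jk}^\top v$ for $j\le j_1$ and $y_{jk}=0$ otherwise. Since $a_j\ge j^{-2}/2$ for $j\le N$, inequality (5) yields
$$\|A_1v\|^2\ge cN^2D\;v^\top B_1v.$$
Altogether,
$$v^\top Bv\le CN^2D/\rho^4+C/\rho<1,$$
provided that $\rho$ exceeds a large multiple of $(N^2D)^{1/4}=r_*/K$. By (7) and Lemma 4, $\Theta$ is a mode of rank $r$.

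Conversely, let a solution have rank $r<d$, and put $j_2=\lceil(r+1)/K\rceil$. Suppose first that $j_2\le D/4$. The $Kj_2>r$ vectors $Z_{jk}$ with $j\le j_2$ are linearly independent, so their span contains a unit vector $v$ of the kernel. By (7) and (5),
$$\pi^2/6\ge v^\top Bv\ge cN^2D/j_2^4.$$
Hence $j_2\ge c(N^2D)^{1/4}$. The same conclusion holds if $j_2>D/4$, because $D\ge c_1N^{2/3}$. Thus $r\ge K(j_2-1)\ge c'r_*$. A solution of full rank has $r=d\ge c'r_*$ as well. ∎

### A.6 The Lower Edge of the Spectrum of $A$

We now work under the assumptions of Theorem 3 with $D=d/K$, so that $D\to\infty$ and $D/N\to0$. Put $x_j=j/D$ and $\xi_{jk}=Z_{jk}/\sqrt{N^2+j^2}$. For a weight function $\omega\ge0$, define
$$A[\omega]=\frac1d\sum_{j,k}\omega(x_j)\,\xi_{jk}\xi_{jk}^\top,\qquad\bar A=A[x^{-2}].$$
Direct calculation gives
$$\bar A=\frac{D}{N^2}A,\qquad B=\frac{N^2}{D^3}A[x^{-4}]+\frac1D\bar A.\tag{12}$$
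By (3) and partial summation, $\|A[1_{x\le y}]\|\le C(1+y)$ for all $y$. For decreasing $\omega$ it follows that
$$\|A[\omega]\|\le C\Big(\omega(0)+\int_0^\infty\omega\Big).\tag{13}$$

Write $m(w)=w\psi(w)=\int y(y-w)^{-1}\nu(dy)$, and define
$$m_*=m(w_*),\qquad s_*=\frac{4m_*^2}{\pi^2},\qquad z_*=\frac{w_*m_*}{s_*}=\frac{\pi^2}{4\psi(w_*)},\qquad\beta_*=\frac{z_*}{s_*}=\frac{\pi^2}{6}\tau_*.$$

We use two published results.

*Gordon's inequality* (Gordon, 1988, in the form of Thrampoulidis et al., 2015). Let $\mathbf X,\gamma,\gamma'$ have independent standard normal entries. Let $v$ and $y$ range over compact sets, and let $\chi$ be continuous. Then
$$\mathbb P\Big(\min_v\max_y\{y^\top\mathbf Xv+\chi(v,y)\}<0\Big)\le2\,\mathbb P\Big(\min_v\max_y\{\|v\|\gamma^\top y+\|y\|\gamma'^\top v+\chi(v,y)\}\le0\Big).$$

*The Marchenko–Pastur equation* (Marchenko and Pastur, 1967; Silverstein and Bai, 1995). Let $g_i\in\mathbb R^d$, $i\le q$, be independent standard Gaussian vectors, with $q/d\to M\in(0,\infty)$. Suppose the empirical law of the real numbers $t_i$ converges to $\pi_0$. Suppose the spectral distribution of a deterministic symmetric matrix $Y$ converges to a law with Stieltjes transform $s_Y$. Then the spectral distribution of $Y+d^{-1}\sum_it_ig_ig_i^\top$ converges to a deterministic law whose Stieltjes transform satisfies
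$$s(\zeta)=s_Y\Big(\zeta-M\int\frac{t\,\pi_0(dt)}{1+t\,s(\zeta)}\Big),\qquad\operatorname{Im}\zeta>0.$$

**Lemma 5.** *The following hold, with limits in probability and with unit vectors $v$ that may depend on the data.*

*(a) $\lambda_{\min}(\bar A)\to z_*$.*

*(b) If $v^\top\bar Av\to z_*$, then $v^\top A[x^{-4}1_{x>\epsilon}]v\ge\beta_*-C\epsilon-o_P(1)$ for each $\epsilon>0$.*

*(c) If $\|\bar Av-z_*v\|\to0$, then $v^\top A[x^{-4}]v\to\beta_*$.*

*Proof.* Write $Z_{jk}=N\Gamma^{1/2}g_{jk}+jg'_{jk}$ with independent standard Gaussian vectors. Let $A^0[\omega]$ be $A[\omega]$ with $g_{jk}$ in place of $\xi_{jk}$. A Gaussian matrix with $d$ rows and $O(d)$ columns has norm $O_P(\sqrt d)$, and $D/N\to0$. So for bounded $\omega$ with bounded support,
$$\|A[\omega]-\Gamma^{1/2}A^0[\omega]\Gamma^{1/2}\|=o_P(1).\tag{14}$$

*Step 1: a lower bound for general weights.* Let $\omega$ be piecewise continuous and integrable at infinity, and put $\phi_\omega(s)=\int_0^\infty\omega/(1+s\omega)\,dx$. We claim that
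$$s\,\phi_\omega(s)=m_*\quad\Longrightarrow\quad\lambda_{\min}(A[\omega])\ge w_*m_*/s-o_P(1).\tag{15}$$

Fix $w<w_*$. Replace $\omega$ by $\min(\omega,M)1_{x\le M}$, which decreases $A[\omega]$, and write $\phi$ for the new value of $\phi_\omega(s)$. For large $M$ we still have $m(w)<s\phi$. Put $z=w\phi$. By (14), it suffices to show that $A^0[\omega]-z\Gamma^{-1}\succeq0$ with probability tending to one. Then (15) follows on letting $M\to\infty$ and $w\uparrow w_*$.

Let $i$ index the pairs $(j,k)$ with positive weight $\omega_i$. Then
$$d\,v^\top A^0[\omega]v=\max_y\sum_i\big(2y_i\,g_i^\top v-y_i^2/\omega_i\big).$$
Apply Gordon's inequality with $v$ on the unit sphere and $y$ in a ball whose radius is sent to infinity. In the auxiliary problem use $2\|y\|\gamma'^\top v\ge-s\|y\|^2-(\gamma'^\top v)^2/s$, and choose $y_i=\gamma_i\omega_i/(1+s\omega_i)$. Its value is then at least $d$ times the smallest eigenvalue of
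$$\hat\phi I-z\Gamma^{-1}-\frac{\gamma'\gamma'^\top}{sd},\qquad\text{where }\hat\phi=\frac1d\sum_i\frac{\gamma_i^2\omega_i}{1+s\omega_i}\to\phi.$$
Since $w<y_-$ and $\lambda_{\min}(\Gamma)\to y_-$, the matrix $\hat\phi I-z\Gamma^{-1}$ is eventually uniformly positive definite. Moreover,
$$\frac1{sd}\gamma'^\top(\hat\phi I-z\Gamma^{-1})^{-1}\gamma'\to\frac{m(w)}{s\phi}<1.$$
Hence that smallest eigenvalue is positive with probability tending to one, which proves (15).

For $\omega=x^{-2}$ we have $\phi_\omega(s)=\pi/(2\sqrt s)$ and $s=s_*$. This gives the lower bound in (a).

*Step 2: the upper bound in (a).* Suppose that $\lambda_{\min}(\bar A)>z+2\epsilon$ with probability not tending to zero, for some $z>z_*$ and $\epsilon>0$. By (13), the same holds with $A[x^{-2}1_{x\le M}]$ and $z+\epsilon$ if $M$ is large. The matrices
$$\Gamma^{-1/2}A[x^{-2}1_{x\le M}]\Gamma^{-1/2}-z\Gamma^{-1}\quad\text{and}\quad A^0[x^{-2}1_{x\le M}]-z\Gamma^{-1}$$
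have the same limiting spectral law. Indeed, (14) applies to the terms with $x_j>\epsilon'$, and the others have rank at most $\epsilon'd$, for any $\epsilon'>0$. This deterministic law must therefore be supported in $[\epsilon/\kappa,\infty)$. Its Stieltjes transform satisfies
$$s(\zeta)=\int\frac{\nu(dy)}{\phi_M(s(\zeta))-\zeta-z/y},\qquad\phi_M(s)=\int_0^M\frac{dx}{x^2+s}.$$

On $(-\infty,0]$, the function $s$ is analytic, positive and increasing. So $\zeta\mapsto\phi_M(s(\zeta))-\zeta$ is analytic there and decreases from $+\infty$ with derivative at most $-1$. It cannot reach $z/y_-$. Otherwise, inverting it locally would continue the Stieltjes transform of the law of $-z/y$, with real values, across an endpoint of its support.

At $\zeta=0$ we thus have $w:=z/\phi_M(s)<y_-$ and $s\phi_M(s)=m(w)$. Consequently
$$z\psi(w)=s\,\phi_M(s)^2\le\pi^2/4.$$
This gives $z\le z_*$, a contradiction.

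*Step 3: proof of (b).* Apply (15) to $\omega=x^{-2}+\theta x^{-4}1_{x>\epsilon}$ for small $\theta>0$. Put $I_\epsilon=\int_\epsilon^\infty(x^2+s_*)^{-2}dx$. At $\theta=0$ and $s=s_*$, the partial derivatives of $s\phi_\omega(s)$ in $s$ and $\theta$ are $m_*/(2s_*)$ and $s_*I_\epsilon$. By the implicit function theorem, the lower bound $w_*m_*/s$ equals $z_*+2w_*I_\epsilon\theta+o(\theta)$.

Evaluate $A[\omega]$ at $v$, subtract $v^\top\bar Av\to z_*$, divide by $\theta$ and let $\theta\downarrow0$. Since $2w_*I_0=\beta_*$, this proves (b).

*Step 4: proof of (c).* Fix a small $t>0$. For $\omega=(x^2+t)^{-1}$, the equation in (15) is $s^2=s_*(s+t)$, so $s\le s_*+t$. It follows that
$$\Delta_t:=A[(x^2+t)^{-1}]-(z_*-t\beta_*)I\succeq-o_P(1)I.$$
Put $\omega_t=x^{-2}-(x^2+t)^{-1}=t/\{x^2(x^2+t)\}$. Then
$$v^\top\Delta_tv=t\beta_*-v^\top A[\omega_t]v+o_P(1).$$
This has two consequences. First,
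$$v^\top A[(x^2+t)^{-2}]v\le t^{-1}v^\top A[\omega_t]v\le\beta_*+o_P(1).\tag{16}$$
Second, $\omega_t/t\ge x^{-4}/(1+\sqrt t)$ for $x>t^{1/4}$, so part (b) gives $v^\top\Delta_tv\le Ct^{5/4}+o_P(1)$.

By (13), $\|\Delta_t\|\le C/t$. As $\Delta_t$ is positive semi-definite up to $o_P(1)$, we obtain $\|\Delta_tv\|^2\le Ct^{1/4}+o_P(1)$. Since $\bar Av=z_*v+o_P(1)$, this yields
$$\|A[\omega_t]v\|\le Ct^{1/8}+o_P(1).$$

By (13), the terms with $x_j>1/4$ contribute at most $Ct$ to the norms of $A[\omega_t]$ and $A[\omega_t^2]$. For the remaining terms, (5) gives
$$\|A[\omega_t1_{x\le1/4}]v\|^2\ge c\,v^\top A[\omega_t^21_{x\le1/4}]v.$$
Thus $v^\top A[\omega_t^2]v\le Ct^{1/4}+o_P(1)$. By Minkowski's inequality and (16),
$$(v^\top A[x^{-4}]v)^{1/2}\le\beta_*^{1/2}+Ct^{1/8}+o_P(1).$$
Let $t\downarrow0$. The matching lower bound follows from (b). ∎

### A.7 Proof of Theorem 3

*The case $\tau>\tau_*$.* Let $\Theta$ be the minimizer from Lemma 4 with $r=d-1$, and let the unit vector $v$ span its kernel. Lemma 3 with $\Lambda=0$ gives
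$$v^\top Av\le\lambda_{\min}(A)+CN,\qquad\|Av-(v^\top Av)v\|\le CN.$$
Multiply by $D/N^2$ and use $D/N\to0$. By Lemma 5(a), $\|\bar Av-z_*v\|\to0$. Lemma 5(c), (12) and (7) now yield
$$v^\top G(\Theta)v\to\frac{\pi^2}6-\frac{\beta_*}{\tau}=\frac{\pi^2}6\Big(1-\frac{\tau_*}\tau\Big)>0.$$
By Lemma 4, $\Theta$ is a mode.

*The case $\tau<\tau_*$.* Suppose that a mode $\Theta\ne\hat\Theta$ exists with probability not tending to zero. By Lemma 2 and Theorem 1, its small eigenvalues define a subspace $V\ne\{0\}$, and the eigenvalues on $U=V^\perp$ are regular. By (6), $\Lambda=\|\Theta|_V\|$ is bounded. Constants may now depend on $\tau$.

Let $\lambda_U$ and $\lambda_V$ be the smallest eigenvalues of the compressions of $A$ to $U$ and $V$. We first show that
$$\lambda_{\min}(A)\ge(1-N^{-1})\lambda_V-CN.\tag{17}$$
This is trivial if $U=\{0\}$. Otherwise (9) gives $\lambda_V\le\lambda_U+CN$. Write a unit vector as $\alpha u+\alpha'v$ with unit vectors $u\in U$ and $v\in V$. By (8),
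$$2|\alpha\alpha'\,u^\top Av|\le N^{-1}\alpha^2\,u^\top Au+CN,$$
and (17) follows.

By (17) and Lemma 5(a), there is a unit vector $v\in V$ with $v^\top\bar Av\to z_*$. Fix $\epsilon>0$. Since $\Lambda$ is bounded, $\|(R_j-j^{-2}I)v\|\le Cj^{-4}$. By (3), $\sum_{j>\epsilon D}j^{-8}\|Q_j\|\to0$. Hence (11) and Minkowski's inequality give
$$\sum_{j>\epsilon D}j^{-4}v^\top Q_jv\le\frac{\pi^2}6+o(1).$$
The left side is at least $(N^2/D^3)\,v^\top A[x^{-4}1_{x>\epsilon}]v$. By Lemma 5(b), it is therefore at least $(\beta_*-C\epsilon)/\tau-o_P(1)$. Since $\beta_*/\tau>\pi^2/6$, this is a contradiction for small $\epsilon$. ∎
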